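\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rot}{\operatorname{rot}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\fin}{\hfill$\diamond$\vskip12pt}

\begin{document}
\title{Upstream Blocking and Selective Withdrawal in Slow Steady Flows of Nonhomogeneous Asymmetric Fluids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider steady plane flows of a micropolar or Navier--Stokes fluid with variable density, under gravity, with boundary velocities of size $\e\to0$. The density is a fixed continuous nonincreasing function of the normalized stream function, constant near $\pm\infty$. In any bounded Lipschitz, piecewise $C^1$ container with finitely many fixed obstacles, we prove that all weak solutions of this class have the same explicit limit density. On each horizontal segment it equals the value at the downstream end, and the fluid blocked by an obstacle has the mean density of the fluid behind it. The dissipation divided by $\e$ and the drag have explicit limits that do not depend on the viscosities; in particular, the drag need not vanish with the velocity. For a rectangular tank drained through a slot of half-width $d$, $\e^{3/8}\ll d\ll\e^{1/4}$, and a Lipschitz density law with negative slope near the two wall values, we show that the withdrawal layer has thickness $\e^{1/4}$ and a unique nonlinear self-similar density profile. We also identify the limit of a boundary control problem for the density.
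\end{abstract}

\section{Introduction}
A stratified fluid that moves slowly under gravity does not behave like a Stokes flow. An obstacle holds back a horizontal slab of fluid which extends far upstream (\emph{blocking}), and a narrow outlet drains a thin horizontal layer at its own level (\emph{selective withdrawal}). These effects are basic in the operation of reservoirs and in flows over topography \cite{Yih}. They also suggest a principle of boundary control: it is the outlet that decides at which height each layer of fluid travels. Our purpose is to derive them from the full nonlinear equations.

We work with the plane nonhomogeneous micropolar system
\begin{equation}\label{sys}
\left\{\begin{array}{rcl}
-\mu_1\Delta{\bf u}+\rho({\bf u}\cdot\nabla){\bf u}+\nabla p&=&2\mu_r\rot{\rm w}-g\rho\,{\bf e}_2,\\
-\mu_2\Delta{\rm w}+\rho\,{\bf u}\cdot\nabla{\rm w}+4\mu_r{\rm w}&=&2\mu_r\rot{\bf u},\\
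{\bf u}\cdot\nabla\rho=0,\qquad{\rm div}\,{\bf u}&=&0,
\end{array}\right.
\end{equation}
for the velocity ${\bf u}$, the microrotation ${\rm w}$, the density $\rho$ and the pressure $p$. The coordinates are $(x,y)$ with $y$ pointing upwards, $\rot{\bf u}=\partial_xu_2-\partial_yu_1$ and $\rot{\rm w}=({\rm w}_y,-{\rm w}_x)$. The constants satisfy $g,\mu,\mu_2>0$, $\mu_r\ge0$ and $\mu_1=\mu+\mu_r$. For $\mu_r=0$ we recover the nonhomogeneous Navier--Stokes equations. The boundary values of ${\bf u}$ and ${\rm w}$ are of size $\e$, while gravity, the viscosities and the density of the incoming fluid are fixed.

The existence theory goes back to Frolov \cite{Frolov}, who sought the density as a function of the stream function. Santos \cite{Santos} allowed discontinuous densities, and He and Liao \cite{HeLiao} a variable viscosity. Optimal boundary control in this class was studied by Illarionov \cite{Illarionov} and, for micropolar fluids, by Mallea-Zepeda, Ortega-Torres and Villamizar-Roa \cite{MOV}, whose paper is our starting point. There the state may be a multivalued function of the control, and its dependence on the control is left implicit. We use the same class of solutions,
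\begin{equation}\label{ansatz}
{\bf u}=\e\rot\psi,\qquad{\rm w}=\e w,\qquad\rho=\eta(\psi),
\end{equation}
and throughout the paper we assume that, for some $M>0$,
\begin{equation}\label{H}
\eta\in C^0(\R)\mbox{ is positive, nonincreasing, and constant on }(-\infty,-M]\mbox{ and on }[M,\infty).
\end{equation}
If the fluid enters from the left, monotonicity means that the heavier fluid enters below the lighter one. For this reason we call the right-hand direction \emph{downstream}. Small data do not make the problem perturbative. If inertia and microrotation are left out, $\psi$ solves
\begin{equation}\label{model}
\e\mu_1\Delta^2\psi+g\,\partial_x\eta(\psi)=0,
\end{equation}
a singular perturbation problem whose layers have amplitude of order one.

Blocking in slow viscous flow has been analyzed by linearization and formal asymptotics \cite{MartinLong,Graebel,Janowitz} and observed in experiments \cite{Browand}. A drag of order one was predicted formally by Foster and Saffman \cite{Foster}. Boundary layer theories of selective withdrawal are developed in \cite{Koh,Imberger}. For linear $\eta$, equation (\ref{model}) is also Munk's model of ocean circulation \cite{Munk}, where the counterpart of our rule for obstacles is Godfrey's island rule \cite{Godfrey}. The closest rigorous results concern that model. Desjardins and Grenier \cite{DG} justified its western boundary layers under a stability condition, and Dalibard and Saint-Raymond \cite{DSR} analyzed the linear stationary problem, including the degenerate layers along horizontal coasts. In both works the singular term is linear and an approximate solution is constructed first. We know of no earlier convergence theorem of this kind for (\ref{sys}), or for (\ref{model}) with nonlinear $\eta$.

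Our results hold for all weak solutions of the form (\ref{ansatz})--(\ref{H}). The density contrast need not be small, and the viscosities need not be large.
\begin{enumerate}
\item In a bounded Lipschitz, piecewise $C^1$ container with fixed impermeable obstacles, the density converges strongly to an explicit blocked state. The dissipation is $\e\Lambda+o(\e)$ with an explicit $\Lambda\ge0$, whereas it is $O(\e^2)$ for a homogeneous fluid. The drag on each obstacle tends to an explicit hydrostatic value (Theorem \ref{block}).
\item In a rectangular tank with a slot of half-width $d$, $\e^{3/8}\ll d\ll\e^{1/4}$, the withdrawal layer has thickness of order $\e^{1/4}$, and the rescaled density converges to a unique self-similar profile. Here $\eta$ must also be Lipschitz, with slope bounded away from zero near the wall values of $\psi$ (Theorem \ref{withdraw}).
\item The density tracking problem converges to a problem with an explicit, single-valued control-to-state map (Corollary \ref{control}).
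\end{enumerate}
We do not treat densities that are not of the form (\ref{ansatz}), nor the limit $g\to\infty$ at fixed flux.

The proof of the first result constructs no boundary layer. We regard $-x$ as a time variable and use a relative entropy flux, an idea borrowed from conservation laws \cite{Dafermos,DuboisLeFloch}. Since $\eta$ is bounded, this flux does not control $\psi$. Eddies of constant density could be as strong as the energy estimate allows, $\psi\sim\e^{-1/2}$, and could then carry energy downstream. The main step is to exclude them (Lemma \ref{key}).

Section 2 contains the weak formulation and the definition of the limit state. Section 3 gives existence and the energy estimate. Blocking, withdrawal and control are treated in Sections 4, 5 and 6.

\section{Statement of the Problem}
\subsection{Function Spaces}
Let $\Omega=\Omega_0\setminus(K_1\cup\dots\cup K_N)$, $N\ge0$. Here $\Omega_0$ is a bounded Jordan domain with boundary $\Gamma$, and the obstacles $K_j\subset\Omega_0$ are pairwise disjoint closed Jordan domains. All boundaries are Lipschitz and piecewise $C^1$, and ${\bf n}=(n_1,n_2)$ is the exterior normal of $\Omega$. We write $\|\cdot\|$ for the $L^2$ norm. Unless the context indicates otherwise, integrals are over $\Omega$. We set
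\[
V=\{\varphi\in H^2_0(\Omega_0):\ \varphi\mbox{ is constant on each }K_j\},
\]
on which $\|\Delta\varphi\|$ is equivalent to the $H^2$ norm. For $D\subset\Omega$, elements of $H_0^2(D)$ are extended by zero. We denote by $\zeta_j\in C_c^\infty(\Omega_0;[0,1])$ a function equal to $1$ near $K_j$ and to $0$ near the other obstacles.

The function $b=-g\eta$ is bounded and nondecreasing. Let $B$ be a primitive of $b$, and put
\begin{equation}\label{q}
q(s|k)=(s-k)b(s)-B(s)+B(k)=\int_k^s(b(s)-b(\tau))\,d\tau=\int_k^s(\tau-k)\,db(\tau)\ge0.
\end{equation}
Since $\partial_kq=b(k)-b(s)$, the function $q$ is Lipschitz in $k$, uniformly in $s$, and it does not increase when $k$ is truncated to $[-M,M]$. The last two expressions in (\ref{q}) and the uniform continuity of $b$ give
\begin{gather}
|q(s|k)-q(s'|k)|\le(M+|k|)\,|b(s)-b(s')|,\label{q1}\\
|b(s)-b(k)|\ge\sigma>0\ \Longrightarrow\ q(s|k)\ge c(\sigma)>0.\label{q2}
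\end{gather}
If $b$ is Lipschitz, we may take $c(\sigma)=c\,\sigma^2$.

\subsection{Definition of Weak Solution}
A pair $[A,W]\in H^2(\Omega_0)\times H^1(\Omega)$ is called \emph{admissible} if $A=0$ on the obstacles. It represents the boundary conditions
\begin{equation}\label{bc}
{\bf u}=\e\rot A\mbox{ on }\Gamma,\qquad{\bf u}={\bf0}\mbox{ on }\partial K_j,\qquad{\rm w}=\e W\mbox{ on }\partial\Omega .
\end{equation}
As in \cite{Frolov,MOV}, a density $\rho_0$ on an inlet arc is imposed by choosing $\eta$ with $\eta(A)=\rho_0$ there. Testing (\ref{sys}) with $\rot\varphi$ and $z$, and dividing by $\e$, leads to the following definition.

\begin{definition}
A weak solution of (\ref{sys}), (\ref{ansatz}), (\ref{bc}) is a pair $[\psi,w]\in(A+V)\times(W+H^1_0(\Omega))$ such that, with $\rho=\eta(\psi)$ and ${\bf U}=\rot\psi$,
\begin{align}
\int(\mu_1\Delta\psi+2\mu_rw)\Delta\varphi+\frac1\e\int b(\psi)\varphi_x&=\e\int\rho\,({\bf U}\cdot\nabla\rot\varphi)\cdot{\bf U}&&\forall\varphi\in V,\label{W1}\\
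\mu_2\int\nabla w\cdot\nabla z+2\mu_r\int(\Delta\psi+2w)z&=-\e\int\rho\,({\bf U}\cdot\nabla w)z&&\forall z\in H^1_0(\Omega).\label{W2}
\end{align}
\end{definition}
The transport equation holds because $\rho{\bf U}=-g^{-1}\rot B(\psi)$ is solenoidal. The values of $\psi$ on the obstacles are among the unknowns. The viscous terms in (\ref{W1}) and (\ref{W2}) add up to the symmetric form
\[
\mathcal E([\psi,w],[\varphi,z])=\int\mu\Delta\psi\Delta\varphi+\mu_r(\Delta\psi+2w)(\Delta\varphi+2z)+\mu_2\nabla w\cdot\nabla z,
\]
which is coercive on $V\times H_0^1(\Omega)$. The \emph{dissipation} in a set $D\subset\Omega$ is
\[
\mathcal D(D)=\int_D\mu|\rot{\bf u}|^2+\mu_r|\rot{\bf u}-2{\rm w}|^2+\mu_2|\nabla{\rm w}|^2 .
\]
Using the deformation tensor in the first term would change $\mathcal D(\Omega)$ only by $-4\mu\e^2\int\det\nabla^2A$. The \emph{drag} on $K_j$ is the horizontal force exerted by the fluid. In weak form it is
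\begin{equation}\label{drag}
\mathcal F_j=-\int T:\nabla{\bf v}_j-\int\rho\,({\bf u}\cdot\nabla{\bf u}+g{\bf e}_2)\cdot{\bf v}_j,\qquad{\bf v}_j=\rot(y\zeta_j),
\end{equation}
where $T=\mu(\nabla{\bf u}+\nabla^T{\bf u})+\mu_r(\rot{\bf u}-2{\rm w})\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ is the viscous stress.

\subsection{The Blocked State}
Let $\Sigma$ be the set of heights at which $\partial\Omega$ has a corner or a horizontal tangent. It is compact, and it has measure zero by Sard's theorem in one variable. If $J$ is an open interval with $\overline J\cap\Sigma=\emptyset$, then $\Omega\cap\{y\in J\}$ has finitely many components, each of the form
\[
R=\{(x,y):\ y\in J,\ x_-(y)<x<x_+(y)\},\qquad x_\pm\in C^1(\overline J).
\]
We call them \emph{cells}. A \emph{chord} $I$ is a component of a horizontal section of $\Omega$ at a height $y\notin\Sigma$. Its left and right endpoints are $I^-$ and $I^+$. To integrate over a family of chords, we sum over those at height $y$ and then integrate in $y$. Let $\mathcal C$ be the family of all chords, and let $\mathcal C_j^\pm$ consist of those with $I^\pm\in\partial K_j$. At each height, $\mathcal C_j^-$ and $\mathcal C_j^+$ have equally many members.

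\begin{definition}
The blocked state $\bar\rho=\bar\rho[A]$ is the function, constant on each chord, given by
\begin{equation}\label{rhobar}
\bar\rho|_I=\eta(A(I^+))\ \mbox{ if }I^+\in\Gamma,\qquad\bar\rho|_I=r_j\ \mbox{ if }I^+\in\partial K_j,
\end{equation}
where $r_j$ is the mean density of the chords that leave $K_j$ downstream:
\begin{equation}\label{island}
\int_{\mathcal C_j^-}(r_j-\bar\rho)\,dy=0,\qquad j=1,\dots,N.
\end{equation}
\end{definition}
Integration along chords shows that (\ref{island}) is equivalent to $\int\bar\rho\,\partial_x\zeta_j=0$.

\begin{lemma}\label{lin}
The linear system (\ref{island}) has exactly one solution, and each $r_j$ lies in the interval $\eta(A(\Gamma))$.
\end{lemma}
\textit{Proof.} Suppose that a solution has $\max_jr_j>\max_\Gamma\eta(A)$. Let $K$ be the union of the obstacles for which $r_j$ is maximal. By (\ref{island}), almost every chord that starts on $K$ also ends on $K$. But at any height $y\notin\Sigma$ met by $K$, the chord starting at the rightmost point of $K$ does not end on $K$. This is a contradiction. The minimum is treated in the same way. With $0$ in place of $\eta(A)$, the argument shows that the homogeneous system has only the zero solution.\fin

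Choose $c_j$ with $\eta(c_j)=r_j$, put $\bar A=A+\sum_jc_j\zeta_j$, and define
\begin{equation}\label{Lambda}
\Lambda=\int_{\mathcal C}q\big(\bar A(I^+)\,|\,\bar A(I^-)\big)\,dy
=g\int_{\mathcal C}\int_{\bar A(I^-)}^{\bar A(I^+)}\big(\eta(s)-\bar\rho|_I\big)\,ds\,dy\ \ge0 .
\end{equation}
Integrating along chords gives $\Lambda=-\int(g\bar\rho+b(\bar A))\bar A_x$. Since $\int\bar\rho\,\partial_x\zeta_j=0$ and $\int b(\bar A)\bar A_x=\int_\Gamma B(A)n_1\,ds$, we obtain
\begin{equation}\label{Lambda2}
\Lambda=-\int(g\bar\rho+b(A))A_x .
\end{equation}
In particular, $\Lambda$ does not depend on the choice of the $c_j$.

\section{Existence of Weak Solutions}
The following identity is the source of the asymmetry between upstream and downstream.

\begin{lemma}\label{grav}
Let $D$ be a bounded Lipschitz domain, $\psi,\Psi\in H^2(D)$ and $\theta\in C^1(\overline D)$. If $\theta(\psi-\Psi)=0$ on $\partial D$, then
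\[
\int_Db(\psi)\,\partial_x\big(\theta(\psi-\Psi)\big)=\int_D\theta_x\,q(\psi|\Psi)+\int_D\theta\,(b(\Psi)-b(\psi))\Psi_x .
\]
\end{lemma}
\textit{Proof.} We have $b(\psi)(\psi-\Psi)_x=\partial_x(B(\psi)-B(\Psi))+(b(\Psi)-b(\psi))\Psi_x$. Multiply by $\theta$, integrate the first term by parts, and add $\int_D\theta_xb(\psi)(\psi-\Psi)$.\fin

\begin{theorem}\label{exist}
Assume (\ref{H}). There are $c_0,C>0$, depending only on $\Omega$, $\eta$, $g$ and the viscosities, with the following property. If $[A,W]$ is admissible, $\Theta=\|A\|_{H^2}+\|W\|_{H^1}$ and $\e\Theta\le c_0$, then a weak solution exists, and every weak solution satisfies
\begin{equation}\label{energy}
\|\psi\|_{H^2}^2+\|w\|_{H^1}^2\le C\big(\Theta^2+\e^{-1}\|A_x\|_{L^1}\big).
\end{equation}
\end{theorem}
\textit{Proof.} Take $\varphi=\psi-A$ and $z=w-W$. We use ${\rm div}(\rho{\bf U})=0$, and Lemma \ref{grav} with $D=\Omega_0$ and $\theta=1$. This gives
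\begin{equation}\label{enid}
\mathcal E([\psi,w],[\varphi,z])=\frac1\e\int(b(\psi)-b(A))A_x+\e\int\rho({\bf U}\cdot\nabla\rot\varphi)\cdot\rot A-\e\int\rho({\bf U}\cdot\nabla W)z .
\end{equation}
Let $X=\|\varphi\|_{H^2}+\|z\|_{H^1}$. By coercivity and the embedding $H^1\subset L^4$,
\[
X^2\le C\Theta X+C\e^{-1}\|A_x\|_{L^1}+C\e\Theta(X+\Theta)X,
\]
which yields (\ref{energy}) if $c_0$ is small. The same bound holds when the gravity and convection terms are multiplied by a parameter in $[0,1]$. These terms define a compact continuous map of $[\varphi,z]$ into $V'\times H^{-1}(\Omega)$. Indeed, $H^2\subset C^0$ and $H^1\subset L^4$ compactly, and $\int\rho({\bf U}\cdot\nabla w)z'=-\int\rho w\,{\bf U}\cdot\nabla z'$ for $z'\in H_0^1(\Omega)$. Existence follows from the Leray--Schauder theorem.\fin

\section{Upstream Blocking}
In this section we assume that
\begin{equation}\label{data}
[A^\e,W^\e]\mbox{ is admissible and bounded in }H^2\times H^1,\qquad A^\e\to A\mbox{ uniformly as }\e\to0,
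\end{equation}
and $[\psi^\e,w^\e]$ are arbitrary weak solutions with these data. We write $\rho^\e=\eta(\psi^\e)$ and $c_j^\e=\psi^\e|_{K_j}$.

\subsection{Exclusion of Strong Eddies}
By (\ref{energy}), $v^\e=\e^{1/2}\psi^\e$ and $z^\e=\e^{1/2}w^\e$ are bounded in $H^2$ and $H^1$. Along a subsequence they converge weakly to some $v\in V$ and $z\in H^1_0(\Omega)$. Moreover, $v^\e\to v$ uniformly and in $H^1$, and $z^\e\to z$ in $L^2$. Equation (\ref{W1}) becomes
\begin{equation}\label{scaled}
\int(\mu_1\Delta v^\e+2\mu_rz^\e)\Delta\varphi+\e^{-1/2}\int b(\psi^\e)\varphi_x=O(\e^{1/2})\|\varphi\|_{H^2}\qquad\forall\varphi\in V.
\end{equation}
Put $\ell(\varphi)=\int(\mu_1\Delta v+2\mu_rz)\Delta\varphi$. Multiplying (\ref{W2}) by $\e^{1/2}$ and passing to the limit gives $\mathcal E([v,z],[0,z])=0$. Therefore
\begin{equation}\label{ellv}
\ell(v)=\mathcal E([v,z],[v,z])\ge\mu\|\Delta v\|^2+\mu_2\|\nabla z\|^2 .
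\end{equation}

Let $D$ be $\Omega$ or a cell, and let $\theta\ge0$ be smooth on $\overline D$. Suppose that $\e^{1/2}\Psi^\e\to0$ in $H^2(D)$ and $\theta(\psi^\e-\Psi^\e)\in H_0^2(D)$. We test (\ref{scaled}) with $\e^{1/2}\theta(\psi^\e-\Psi^\e)$. The Laplacian of this function is $\theta\Delta v^\e$ plus terms that converge strongly in $L^2$. The lower semicontinuity of $\int\theta|\Delta v^\e|^2$ and Lemma \ref{grav} give
\begin{equation}\label{star}
\ell(1_D\theta v)+\limsup_{\e\to0}\int_D\theta_x\,q(\psi^\e|\Psi^\e)\le C\limsup_{\e\to0}\int_D\theta|\Psi_x^\e| .
\end{equation}
For a cell $R$, we set $k_\pm^\e(y)=A(x_\pm(y),y)$ if the corresponding side lies on $\Gamma$, and $k_\pm^\e=c_j^\e$ if it lies on $\partial K_j$.

\begin{lemma}\label{key}
We have $v=0$ and $z=0$. Moreover, $q(\psi^\e|k_+^\e)\to0$ in $L^1_{\rm loc}(R)$ for every cell $R$.
\end{lemma}
\textit{Proof.} \emph{Step 1: obstacles inside eddies.} Let $P$ be the set of $j$ with $v|_{K_j}\ne0$. Each $K_j$, $j\in P$, has a connected neighbourhood $O_j$ on which $|\psi^\e|>M$ for small $\e$. We take the sets $\overline{O_j}$ disjoint from each other and from the other boundary components, and we choose $\zeta_j$ supported in $O_j$. Since $b(\psi^\e)$ is constant on $O_j$, (\ref{scaled}) shows that
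\begin{equation}\label{null}
\ell(\varphi)=0\quad\mbox{for all }\varphi\in V\mbox{ supported in }\textstyle\bigcup_{j\in P}O_j .
\end{equation}
Hence $\hat v=v-\sum_{j\in P}v|_{K_j}\zeta_j$ belongs to $H_0^2(\Omega)$ and satisfies $\ell(\hat v)=\ell(v)$.

\emph{Step 2: one cell.} Let $R$ be a cell over $J$, and let $0\le\vartheta\in C_c^\infty(J)$ be a function of $y$. Let $\chi\in C^\infty(\overline R)$ satisfy $\chi_x\ge0$, $\chi=0$ near the left side and $\chi=1$ near the right side. We claim that
\begin{equation}\label{cell}
\ell(1_R\vartheta\chi\hat v)+\limsup_{\e\to0}\int_R\vartheta\chi_x\,q(\psi^\e|k^\e)\le0 .
\end{equation}
Here $k^\e=M\sgn(v|_{K_j})$ if the right side lies on $\partial K_j$ with $j\in P$, and $k^\e=k_+^\e$ otherwise. There are three cases. In each of them, (\ref{null}) turns the first term of (\ref{star}) into the first term of (\ref{cell}).

If the right side lies on $\partial K_j$ with $j\notin P$, then $\e^{1/2}c_j^\e\to0$. We apply (\ref{star}) with $\theta=\vartheta\chi$ and $\Psi^\e=c_j^\e$.

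If it lies on $\partial K_j$ with $j\in P$, we take $\theta=\vartheta\chi(1-\zeta_j)$ and $\Psi^\e=k^\e$. Since $q(\psi^\e|k^\e)=0$ on $O_j$, we have $\theta_xq=\vartheta\chi_xq$ in $R$.

If it lies on $\Gamma$, fix $\sigma>0$ and a smooth $k(y)$ with $|k-k_+^\e|\le\sigma$. Choose a smooth $\chi_1$ with values in $[0,1]$, nondecreasing in $x$ and equal to $1$ near the right side. We take its support so close to that side that $|A-k|\le2\sigma$ on it and $\int_R\chi_1|A_x|\le\sigma$. For small $\e$, the function $\Psi^\e=k+\chi_1(A^\e-k)$ satisfies $|\Psi^\e-k_+^\e|\le4\sigma$ and $\int_R|\Psi_x^\e|\le C\sigma$. We apply (\ref{star}) with $\theta=\vartheta\chi$, use that $q$ is Lipschitz in its second argument, and let $\sigma\to0$. This proves (\ref{cell}).

Now take for $\chi$ a mollification, at scale $c\delta$ with $c$ small, of the indicator of $\{x>x_-(y)+\delta\}$. Hardy's inequality gives $\vartheta\chi\hat v\to\vartheta\hat v$ in $H^2(R)$ as $\delta\to0$. Since $q\ge0$, we get $\ell(1_R\vartheta\hat v)\le0$. Summing over cells,
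\begin{equation}\label{reg}
\ell(\vartheta\hat v)\le0\quad\mbox{for every smooth }\vartheta(y)\ge0\mbox{ that vanishes near }\Sigma .
\end{equation}

\emph{Step 3: the critical heights.} Let $\vartheta(y)\ge0$ be any smooth function, and let $0\le\chi\in C_c^\infty(\Omega)$. By (\ref{q1}), $q(\cdot|0)$ is bounded. Thus (\ref{star}), with $D=\Omega$ and $\Psi^\e=0$, and (\ref{null}) give
\[
\ell(\vartheta\chi\hat v)\le C\int\vartheta|\chi_x| .
\]
We construct $\chi=\chi_\delta$ as follows. In each Lipschitz chart we translate $1_\Omega$ inwards by $\delta$ and mollify at scale $c\delta$. We then glue these functions with a fixed partition of unity. The result equals $1$ at distance greater than $C\delta$ from $\partial\Omega$, and $|\nabla^i\chi_\delta|\le C\delta^{-i}$ for $i\le2$. By Hardy's inequality, $\chi_\delta\hat v\to\hat v$ in $H^2$. The terms of $\partial_x\chi_\delta$ in which the partition of unity is differentiated have a sum that tends to zero in $L^1$. The other terms are localized, translated mollifications of $\partial_x1_\Omega=-n_1\,ds$. Letting $\delta\to0$, we find
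\begin{equation}\label{crit}
\ell(\vartheta\hat v)\le C\int_{\partial\Omega}\vartheta\,|n_1|\,ds .
\end{equation}

\emph{Step 4: conclusion.} Let $\vartheta_n$ be smooth, with $0\le\vartheta_n\le1$, $\vartheta_n=1$ near $\Sigma$, and $\vartheta_n\to1_\Sigma$ pointwise. Apply (\ref{reg}) to $1-\vartheta_n$ and (\ref{crit}) to $\vartheta_n$. In the limit,
\[
\ell(v)=\ell(\hat v)\le C\int_{\partial\Omega\cap\{y\in\Sigma\}}|n_1|\,ds=0,
\]
where we used the area formula and $|\Sigma|=0$. By (\ref{ellv}), $v=0$ and $z=0$. Hence $P=\emptyset$ and $\ell=0$. The last assertion now follows from (\ref{cell}), because $\vartheta\chi_x$ can be made positive on any compact subset of $R$.\fin

\subsection{Density, Dissipation and Drag}
\begin{theorem}\label{block}
Let $\Omega$ be as in Subsection 2.1, and assume (\ref{H}) and (\ref{data}). Let $\bar\rho=\bar\rho[A]$, and let $\Lambda$ be given by (\ref{Lambda}). For every family of weak solutions the following hold as $\e\to0$.
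\begin{enumerate}
\item[(i)] $\rho^\e\to\bar\rho$ in $L^p(\Omega)$ for all $p<\infty$. If $\eta$ is strictly decreasing on a neighbourhood of $A(\Gamma)$, then also $\psi^\e\to\eta^{-1}(\bar\rho)$ in measure.
\item[(ii)] $\e^{-1}\mathcal D(\Omega)\to\Lambda$.
\item[(iii)] $\e^{-1}\mathcal D(\Omega\setminus O)\to0$ for every open set $O\subset\R^2$ that contains the left endpoints of all chords.
\item[(iv)] $\displaystyle\mathcal F_j\to g\int_{\mathcal C_j^-}(r_j-\bar\rho)\,y\,dy$ for $j=1,\dots,N$.
\end{enumerate}
\end{theorem}
\textit{Proof.} The limits do not depend on the subsequence, so we may extract subsequences freely. Assume that the truncation of $c_j^\e$ to $[-M,M]$ converges to some $c_j$. Then $\eta(c_j^\e)\to\eta(c_j)$.

(i) By Lemma \ref{key} and (\ref{q2}), $\rho^\e-\eta(k_+^\e)\to0$ in measure on each cell. Countably many cells cover $\Omega$ up to a null set. Hence the bounded functions $\rho^\e$ converge in $L^p$ to a function $\tilde\rho$ of the form (\ref{rhobar}), with $\eta(c_j)$ in place of $r_j$. Taking $\varphi=\zeta_j$ in (\ref{scaled}) gives $\int\tilde\rho\,\partial_x\zeta_j=0$. By Lemma \ref{lin}, $\eta(c_j)=r_j$ and $\tilde\rho=\bar\rho$. The statement about $\psi^\e$ follows because $\bar\rho$ takes its values in $\eta(A(\Gamma))$.

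(ii) By (\ref{enid}) and (\ref{energy}),
\[
\e^{-1}\mathcal D(\Omega)=\e\,\mathcal E([\psi^\e,w^\e],[\psi^\e,w^\e])=\int(b(\psi^\e)-b(A^\e))A^\e_x+O(\e^{1/2}).
\]
The right-hand side tends to $\Lambda$ by (i) and (\ref{Lambda2}).

(iii) Since $v=z=0$, the computation leading to (\ref{star}) now gives
\[
\Big|\mu_1\int_D\theta|\Delta v^\e|^2+\int_D\theta_x\,q(\psi^\e|\Psi^\e)\Big|\le C\int_D\theta|\Psi^\e_x|+o(1).
\]
On a cell $R$ take $\theta=\vartheta(1-\chi)$, with $\vartheta\le1$ and $\chi$ as in Step 2, chosen so that $\theta$ is supported in $O$. Construct $\Psi^\e$ as in Step 2, but from the left side. We obtain
\[
\mu_1\int_R\theta|\Delta v^\e|^2-\int_R\vartheta\chi_x\,q(\psi^\e|k_-^\e)\to0 .
\]
Truncating $c_j^\e$ does not increase $q$. Using (i), (\ref{q1}) and $z^\e\to0$ in $L^2$, we deduce
\[
\liminf\e^{-1}\mathcal D(R\cap O)\ge\int_{\{I\subset R\}}\vartheta\,q\big(\bar A(I^+)|\bar A(I^-)\big)\,dy .
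\]
Letting $\vartheta\uparrow1_J$ and summing over disjoint cells gives $\liminf\e^{-1}\mathcal D(\Omega\cap O)\ge\Lambda$. Together with (ii), this proves (iii).

(iv) By (\ref{energy}), $\|{\bf u}\|_{H^1}+\|{\rm w}\|=O(\e^{1/2})$. Hence (\ref{drag}) gives $\mathcal F_j=g\int\rho^\e y\,\partial_x\zeta_j+O(\e^{1/2})$. We pass to the limit and integrate along chords.\fin

\begin{remark}
{\rm Consider one convex obstacle of height $l$, and suppose that the outlet produces the profile $\bar\rho=\rho_1-\sigma y$ behind it. The blocked slab in front of it then has the density of the middle level, and the drag tends to $g\sigma l^3/12$, although ${\bf u}\to{\bf0}$ in $H^1$. In general, the limits in Theorem \ref{block} do not depend on the viscosities, on the tangential boundary velocity, or on the microrotation data. They are also independent of how $\eta$ is continued outside $A(\Gamma)$, provided (\ref{H}) holds.}
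\end{remark}

\section{Selective Withdrawal}
We now let the outlet shrink with $\e$. Let $\Omega=(0,L)\times(-1,1)$. Let $a_0$ and $a$ be smooth nondecreasing functions with $a_0=\pm1$ near $y=\pm1$ and $a(s)=\pm1$ for $\pm s\ge1$. We prescribe
\begin{equation}\label{tank}
\psi(0,y)=a_0(y),\quad\psi(L,y)=a(y/d),\quad\psi(x,\pm1)=\pm1,\quad\partial_{\bf n}\psi=w=0\mbox{ on }\partial\Omega .
\end{equation}
In addition to (\ref{H}), we assume
\begin{equation}\label{H2}
\eta\mbox{ is Lipschitz},\qquad\eta'\le-c<0\mbox{ a.e.\ near }\pm1,\qquad\e^{3/8}/d\to0,\qquad d/\e^{1/4}\to0 .
\end{equation}
We write $h=\e^{1/4}$, $t=L-x$ and $\rho_*=\eta(\sgn y)$. The lower bound on $d$ reads $d^{-2}=o(h^{-3})$. It says that the natural scale of dissipation in the slot is smaller than that in a layer of thickness $h$. By (\ref{H}) and (\ref{H2}),
\begin{equation}\label{stiff}
|b(s)-b(\pm1)|\ge c\min\{|s\mp1|,1\}\qquad\forall s\in\R .
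\end{equation}

\subsection{Weighted Estimates}
\begin{lemma}\label{coer}
Let $\theta=1-e^{-x/\kappa}$. If $\kappa>0$ is small enough, then for all $[\varphi,w]\in H_0^2(\Omega)\times H_0^1(\Omega)$,
\[
\mathcal E([\varphi,w],[\theta\varphi,\theta w])\ge c\int\theta(|\nabla^2\varphi|^2+|\nabla w|^2),\qquad\|\varphi\|^2+\|\varphi_x\|^2\le C\int\theta\varphi_{xx}^2 .
\]
\end{lemma}
\textit{Proof.} Write $E=e^{-x/\kappa}$. We have
\begin{equation}\label{hardy}
\int E\varphi^2\le4\kappa^2\int E\varphi_x^2,\qquad\int E\varphi_x^2\le\kappa L\int\theta\varphi_{xx}^2 .
\end{equation}
The first inequality follows from $\int E\varphi^2=2\kappa\int E\varphi\varphi_x$. For the second, use $\varphi_x(x,y)^2\le\int_x^L\theta^{-1}\,dx'\int_0^L\theta\varphi_{xx}^2\,dx'$ and $\int_0^xE\,dx'=\kappa\theta(x)$. This proves the last assertion. Integration by parts gives
\begin{align*}
\mathcal E([\varphi,w],[\theta\varphi,\theta w])={}&\int\theta\big(\mu|\Delta\varphi|^2+\mu_r|\Delta\varphi+2w|^2+\mu_2|\nabla w|^2\big)
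+\frac{2\mu_1}{\kappa^2}\int E\Big(\varphi_x^2-\frac{\varphi^2}{4\kappa^2}\Big)\\
&+\frac{\mu_2}{2\kappa^2}\int Ew^2+\frac{2\mu_r}\kappa\int Ew\Big(2\varphi_x-\frac\varphi\kappa\Big),
\end{align*}
and $\int\theta|\Delta\varphi|^2=\int\theta|\nabla^2\varphi|^2+\kappa^{-2}\int E\varphi_y^2$. By (\ref{hardy}), the second term of the display is nonnegative, and the second line is at least $-32\mu_r^2\mu_2^{-1}\kappa L\int\theta\varphi_{xx}^2$. For small $\kappa$ this is absorbed by the first term.\fin

\begin{lemma}\label{est}
Assume (\ref{H}) and (\ref{H2}). For small $\e$, weak solutions with the data (\ref{tank}) exist. Every family of them satisfies $\|\psi\|_{H^2}+\|w\|_{H^1}\le C\e^{-1/2}$ and
\begin{gather}
\int x\,(|\nabla^2\psi|^2+|\nabla w|^2)\le Ch^{-3},\qquad\int|\rho-\rho_*|^2\le Ch,\label{e1}\\
h^{3/2}\|\psi\|_{H^1(\{x>x_0\})}\to0\quad\mbox{for every }x_0>0,\label{e2}\\
\limsup_{\e\to0}\frac1h\int_{\{t<r\}}|\rho-\rho_*|^2\le Cr^{5/4}\quad\mbox{for }0<r<\min\{1,L/4\}.\label{e3}
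\end{gather}
\end{lemma}
\textit{Proof.} \emph{Step 1: comparison functions.} Fix $\delta\in(0,1]$ and let $\e$ be small. Choose a smooth width $s(t)$, equal to $d$ for $t\le d$ and to $\delta h$ for $t\ge2\delta h$, such that $s\ge c\min\{d+t,\delta h\}$, $0\le s'\le C$ and $|s''|\le C/s$. Let $\chi\in C_c^\infty((-1,1);[0,1])$ equal $1$ near $0$, and set
\[
\Psi_\delta=a\big(y/s(t)\big)+\chi(\e^{-1/3}x)\big(a_0(y)-a(y/(\delta h))\big).
\]
This function satisfies the boundary conditions for $\psi$ in (\ref{tank}), and $|\Psi_\delta|\le1$. In the strip $\{x<\e^{1/3}\}$ we have $|\nabla^2\Psi_\delta|\le C\e^{-2/3}$ and $|\partial_x\Psi_\delta|\le C\e^{-1/3}$. Outside this strip, $\Psi_\delta=\sgn y$ for $|y|\ge s$, while $|\nabla^2\Psi_\delta|\le Cs^{-2}$ and $|\partial_x\Psi_\delta|\le Cs'/s$. Thus, for $r\le L-\e^{1/3}$,
\begin{equation}\label{comp}
\int_{\{t<r\}}|\nabla^2\Psi_\delta|^2\le C\big(d^{-2}+r(\delta h)^{-3}\big),\qquad\int_{\{t<r\}}|\partial_x\Psi_\delta|\le C\delta h,
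\end{equation}
with $C$ independent of $\delta$. Theorem \ref{exist}, with $A=\Psi_1$ and $W=0$, gives existence and the bound $C\e^{-1/2}$. Consequently, the convection terms in the two tests below are $O(\e^{-1/2})=o(h^{-3})$.

\emph{Step 2: proof of (\ref{e1}) and (\ref{e2}).} Let $\Psi=\Psi_1$ and $\varphi=\psi-\Psi$. With $\theta$ as in Lemma \ref{coer}, put $X^2=\int\theta(|\nabla^2\varphi|^2+|\nabla w|^2)$. Note that $cx\le\theta\le Cx$ and $\theta_x\ge c$. We test (\ref{W1}) with $\theta\varphi$ and (\ref{W2}) with $\theta w$. Lemmas \ref{grav} and \ref{coer} give
\begin{align*}
cX^2+\frac c\e\int q(\psi|\Psi)\le{}&C\int\theta|\Delta\Psi|(|\Delta\varphi|+|w|)+C\int|\Delta\Psi|(|\varphi_x|+|\varphi|)\\
&+\frac C\e\int\theta|\Psi_x|+o(h^{-3}).
\end{align*}
By Step 1, $\int\theta|\nabla^2\Psi|^2\le Ch^{-3}$ and $\int\theta|\Psi_x|\le Ch$. With Poincar\'e's inequality in $y$ for $w$, the first term on the right is at most $Ch^{-3/2}X$. The third is at most $Ch^{-3}$. The part of the second term outside the strip is at most $Ch^{-3/2}X$, by (\ref{comp}) and Lemma \ref{coer}. In the strip, $|\varphi|+|\varphi_x|\le Cx^{1/2}\|\varphi_{xx}(\cdot,y)\|_{L^2(0,L)}$, so the remaining part is at most $C\e^{-2/3}\e^{1/2}\|\varphi_{xx}\|\le C\e^{-2/3}$. Hence
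\[
X^2\le Ch^{-3},\qquad\int q(\psi|\Psi)\le Ch .
\]
Since $q(s|k)\ge c|b(s)-b(k)|^2$, and $\Psi=\sgn y$ outside a set of measure $Ch$, we obtain (\ref{e1}).

By (\ref{e1}) and (\ref{stiff}), $\psi\to\sgn y$ in measure. Thus $h^{3/2}\psi$ tends to zero in measure. It is bounded in $H^2(\{x>x_0\})$, by (\ref{e1}) and the boundary conditions on $y=\pm1$. Rellich's theorem gives (\ref{e2}). The same reasoning applies to $\psi-\Psi_\delta$.

\emph{Step 3: proof of (\ref{e3}).} Take $\delta=r^{1/4}$ and $\varphi=\psi-\Psi_\delta$. Let now $\theta(x)\in[0,1]$ be smooth and nondecreasing, with $\theta=0$ for $t\ge2r$ and $\theta_x\ge c/r$ for $t\le r$. By Step 2,
\[
\int(\mu_1\Delta\psi+2\mu_rw)\Delta(\theta\varphi)=\mu_1\int\theta\Delta\psi\Delta\varphi+o(h^{-3})\ge-\frac{\mu_1}4\int\theta|\Delta\Psi_\delta|^2+o(h^{-3}).
\]
Here we wrote the term containing $w$ as $-2\mu_r\int\nabla w\cdot\nabla(\theta\varphi)$. From (\ref{W1}), Lemma \ref{grav} and (\ref{comp}) we get
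\[
h^{-1}\int\theta_x\,q(\psi|\Psi_\delta)\le C(r\delta^{-3}+\delta)+o(1)\le Cr^{1/4}+o(1).
\]
In $\{t<r\}$ we have $\Psi_\delta=\sgn y$ outside a set of measure $2r\delta h$, and (\ref{e3}) follows.\fin

\subsection{The Similarity Profile}
The limit problem in the layer is the following. Given $T>0$, find $f(t,Y)$ such that $f_{YY}\in L^2((0,T)\times\R)$ and, for almost every $t\in(0,T)$,
\begin{equation}\label{P}
f(t)-a\in H^2(\R),\qquad b(f(t))-b(\sgn Y)=-\mu_1\partial_Y^2\int_0^tf_{YY}(\tau)\,d\tau .
\end{equation}
Uniqueness follows from the classical monotonicity argument in a negative Sobolev norm (cf.\ \cite{JLLions}).

\begin{lemma}\label{uniq}
Problem (\ref{P}) has at most one solution.
\end{lemma}
\textit{Proof.} For two solutions put $m=\int_0^t(f_1-f_2)_{YY}\,d\tau\in H^1(0,T;L^2(\R))$. For almost every $t$ we have $\mu_1m_{YY}=b(f_2)-b(f_1)\in L^2(\R)$, so $m(t)\in H^2(\R)$. Therefore
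\[
\frac{\mu_1}2\frac d{dt}\|m\|^2=\mu_1\int_\R m_{YY}(f_1-f_2)=-\int_\R(b(f_1)-b(f_2))(f_1-f_2)\le0 .
\]
Thus $m=0$. It follows that $f_1(t)-f_2(t)$ is affine and square integrable, hence zero.\fin

\begin{theorem}\label{withdraw}
Assume (\ref{H}) and (\ref{H2}). The problem
\begin{equation}\label{ode}
F''''+\frac g4\,\xi\,(\eta(F))'=0\ \mbox{ in }\R,\qquad F-a\in H^2(\R),
\end{equation}
has exactly one solution $F(\xi)$. Every family of weak solutions with the data (\ref{tank}) satisfies
\begin{equation}\label{sim}
\rho^\e(L-t,\e^{1/4}Y)\to\eta\big(F(Y/(\mu_1t)^{1/4})\big)\quad\mbox{in }L^2((0,L)\times(-R,R))
\end{equation}
for every $R>0$. Moreover, there are $c,C>0$ such that, for small $\e$,
\begin{equation}\label{law}
c\,\e^{1/4}\le\int_\Omega|\rho^\e-\rho_*|^2\le C\e^{1/4}.
\end{equation}
\end{theorem}
\textit{Proof.} \emph{Step 1: the rescaled equation.} Fix $T<L$ and put $Q=(0,T)\times\R$. Let $f^\e(t,Y)=\psi^\e(L-t,hY)$, extended by $\pm1$ for $\pm Y>1/h$, and let $\beta^\e=b(f^\e)$. By (\ref{e1}) and (\ref{e2}), $f^\e_{YY}$ and $\beta^\e-b(\sgn Y)$ are bounded in $L^2(Q)$, and
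\begin{equation}\label{ft}
h^2f_t^\e\to0\quad\mbox{in }L^2(Q).
\end{equation}
Along a subsequence, $f^\e_{YY}\rightharpoonup S$ in $L^2(Q)$ and $\beta^\e\rightharpoonup\beta$ weakly-$*$ in $L^\infty(Q)$, with $\beta-b(\sgn Y)\in L^2(Q)$.

The right-hand side of (\ref{W1}) is bounded by $C\|\Delta\varphi\|$. It can therefore be written as $\int Z_0^\e\Delta\varphi$ with $\|Z_0^\e\|\le C$. Let $Z^\e$ be $h^2(\mu_1\Delta\psi^\e+2\mu_rw^\e-Z_0^\e)$, written in the variables $(t,Y)$ and extended by zero. It is bounded in $L^2(Q)$. For $G\in C_c^\infty(Q)$ supported in $\{|Y|<1/h\}$, (\ref{W1}) reads
\begin{equation}\label{resc}
\int_Q\beta^\e G_t=\int_QZ^\e(G_{YY}+h^2G_{tt}).
\end{equation}
We have $Z^\e\rightharpoonup\mu_1S$. Indeed, $h^2\Delta\psi^\e=f^\e_{YY}+h^2f^\e_{tt}$, and the last term tends to zero in distributions by (\ref{ft}). The terms $h^2Z_0^\e$ and $h^2w^\e$ tend to zero in $L^2_{\rm loc}(Q)$, since $\int_{\{t<T,\,|y|<Rh\}}|w^\e|^2\,dx\,dy\le CRh\cdot h^{-3}$. Hence $\beta_t=-\mu_1S_{YY}$. By (\ref{e3}), $r^{-1}\int_0^r\|\beta(t)-b(\sgn Y)\|^2dt\to0$ as $r\to0$. It follows that
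\begin{equation}\label{beta}
\beta(t)-b(\sgn Y)=-\mu_1\partial_Y^2\int_0^tS(\tau)\,d\tau .
\end{equation}

\emph{Step 2: compactness in $t$.} For $\gamma\in C_c^\infty(\R)$ put $m^\e(t)=\int_\R\beta^\e\gamma\,dY$. By (\ref{resc}), $m^\e=p^\e+h^2(r^\e)'$, where $p^\e$ is bounded in $H^1(0,T)$ and $r^\e$ is bounded in $L^2(0,T)$. Since $b$ is Lipschitz, (\ref{ft}) gives $h^2(m^\e)'\to0$ in $L^2(0,T)$. For $0\le\chi\in C_c^\infty(0,T)$ we deduce
\[
\int_0^T\chi\,(m^\e-p^\e)^2=-h^2\int_0^Tr^\e\big(\chi(m^\e-p^\e)\big)'\to0 .
\]
Thus the bounded functions $m^\e$ converge strongly in $L^2(0,T)$. As $\gamma$ is arbitrary and $\beta^\e$ is uniformly bounded,
\begin{equation}\label{strong}
\beta^\e\to\beta\quad\mbox{in }L^2(0,T;H^{-2}(-R,R))\mbox{ for every }R .
\end{equation}

\emph{Step 3: identification of the limit.} By (\ref{stiff}), $b(\pm1)$ lie in the open interval $(b(-M),b(M))$. Choose $\gamma_\pm\ge0$ with integral one, supported in compact intervals $J_\pm\subset\{\pm Y\ge1\}$. By spreading them out we can make $\|\gamma_\pm''\|$ as small as we like. Then (\ref{beta}) keeps $\int_\R\beta(t)\gamma_\pm$ in a compact subset of $(b(-M),b(M))$ for $t\le T$.

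By Step 2, $\int_\R\beta^\e(t)\gamma_\pm\in(b(-M),b(M))$ for all $t$ outside a set $N^\e$ with $|N^\e|\to0$. For almost every such $t$, the continuous function $f^\e(t)$ must take a value in $[-M,M]$ on each of $J_-$ and $J_+$. Hence
\[
\|f^\e(t)\|_{H^2(-R,R)}\le C_R(1+\|f^\e_{YY}(t)\|)\qquad\mbox{for a.e. }t\notin N^\e .
\]
For $t\in N^\e$ we replace $f^\e(t)$ by $a$. This changes $\beta^\e$ by $o(1)$ in $L^2((0,T)\times(-R,R))$, and it does not change the weak limit $S$. Along a further subsequence, $f^\e\rightharpoonup f$ in $L^2(0,T;H^2(-R,R))$ for every $R$, and $f_{YY}=S$.

By (\ref{strong}), $\int_Q\gamma\beta^\e f^\e\to\int_Q\gamma\beta f$ for $0\le\gamma\in C_c^\infty(\R)$. Since $b$ is nondecreasing and Lipschitz,
\[
\int_Q\gamma\,|\beta^\e-b(f)|^2\le C\int_Q\gamma\,(\beta^\e-b(f))(f^\e-f)\to0 .
\]
Thus $\beta=b(f)$, and the convergence is strong.

Fix a typical $t$ and put $G=f(t)-a$. Then $G''\in L^2(\R)$, and $\lambda_0=\int_\R\min\{G^2,1\}$ is finite by (\ref{stiff}). Each component of $\{|G|>1\}$ has length at most $\lambda_0$, so $|G|\le1+\lambda_0^{3/2}\|G''\|$. Hence $G\in L^2(\R)$, and then $G\in H^2(\R)$. Together with (\ref{beta}), this shows that $f$ solves (\ref{P}).

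\emph{Step 4: self-similarity.} For $0<\lambda\le1$ the function $f(\lambda^4t,\lambda Y)$ also solves (\ref{P}), so it equals $f$ by Lemma \ref{uniq}. Therefore $f=F(Y/(\mu_1t)^{1/4})$ with $F-a\in H^2(\R)$. The equation $\partial_tb(f)+\mu_1f_{YYYY}=0$ then becomes (\ref{ode}). Since weak solutions exist, so does $F$. Conversely, each solution of (\ref{ode}) yields a solution of (\ref{P}), because $\|f_{YY}(t)\|^2=Ct^{-3/4}$ and $b(f(t))-b(\sgn Y)\to0$ in $L^2(\R)$ as $t\to0$. Hence $F$ is unique, and the whole family converges. Letting $T\to L$ and using that $\eta$ is bounded, we obtain (\ref{sim}).

The upper bound in (\ref{law}) is part of (\ref{e1}). The lower bound follows from (\ref{sim}), because $\eta(F)$ is continuous and $\eta(\sgn\xi)$ is not.\fin

\begin{remark}
{\rm The profile always contains reversed flow, because $\sup|F|>1$. To see this, test (\ref{P}) with $Y\chi(Y/R)$, where $\chi\ge0$ is a cutoff equal to $1$ near $0$. The right-hand side is $O(R^{-1/2})$. If $|F|\le1$, then $Y(b(f)-b(\sgn Y))\le0$ everywhere, and letting $R\to\infty$ gives $b(f)=b(\sgn Y)$. This is impossible, since $f(t)$ is continuous.}
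\end{remark}

\section{The Limit of the Boundary Control Problem}
We return to a general container. Let $\mathcal U$ be a nonempty closed convex set of admissible pairs. For example, $\mathcal U$ may consist of the pairs that give prescribed boundary values outside the controlled parts of $\partial\Omega$. Given $\rho_d\in L^2(\Omega)$ and $\alpha>0$, we consider a density tracking functional of the type used in \cite{MOV}, with the normalized controls measured through their extensions:
\[
J[\rho,A,W]=\frac12\|\rho-\rho_d\|^2+\frac\alpha2\big(\|A\|_{H^2}^2+\|W\|_{H^1}^2\big).
\]
Let $j_\e$ be the infimum of $J[\eta(\psi),A,W]$ over all $[A,W]\in\mathcal U$ and all corresponding weak solutions.

\begin{corol}\label{control}
Assume (\ref{H}). The functional $J_0[A,W]=J[\bar\rho[A],A,W]$ attains its minimum on $\mathcal U$, and $j_\e\to\min_{\mathcal U}J_0$. If controls and corresponding states have cost $j_\e+o(1)$, then a subsequence of the controls converges strongly in $H^2\times H^1$ to a minimizer of $J_0$.
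\end{corol}
\textit{Proof.} Applying Theorems \ref{exist} and \ref{block} to each fixed control gives $\limsup j_\e\le\inf J_0$. Controls with cost $j_\e+o(1)$ are therefore bounded. Every sequence of them has a subsequence that converges weakly to some $[A,W]\in\mathcal U$, with $A^\e\to A$ uniformly. By Theorem \ref{block}, the densities converge in $L^2$ to $\bar\rho[A]$. Lower semicontinuity of the norms gives $J_0[A,W]\le\liminf j_\e$ along this subsequence. Hence $[A,W]$ is a minimizer and $j_\e\to\min J_0$. The Hilbert norms of the controls then converge too, so the convergence is strong.\fin

\begin{remark}
{\rm The limit state depends on the control only through the values of $A$ at the points of $\Gamma$ where chords end. In a rectangular tank without obstacles it is $\bar\rho(y)=\eta(A(L,y))$. For a given law $\eta$, bounded normalized controls of the microrotation or of the tangential velocity have no effect on the limit density, while the outlet profile determines it at every height.}
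\end{remark}

\end{document}
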